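# HOW FAR DOES VALUE ITERATION TRAVEL? SUP-NORM NONEXPANSIVE MAPS AND THE SENSITIVITY OF FINITE-STATE MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a reverse triangle inequality for value iteration. For every $k$ there are numbers $p$ and $C$ such that, for each sup-norm nonexpansive map $T$ of $\mathbb R^k$, every piece of an orbit of $T^p$ has length at most $C$ times the distance between its end points. We apply this to zero-sum Markov games and rectangular robust decision processes with $k$ observed states, stationary data, and nonnegative running and terminal rewards. Their values are Lipschitz continuous under relative errors in the transition probabilities. Measured against the largest value that occurs up to the horizon, the Lipschitz constant depends only on $k$. It is independent of the horizon, the action sets and the discount factor $\beta\le1$, and no ergodicity is assumed. The best constant is of order $k$ if the terminal reward vanishes, and at least exponential in $k$ in general. We also show that in a polyhedral norm the Krasnoselskii iteration of a nonexpansive map with a fixed point has summable residuals, with a uniform rate of order $1/n$.

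*Key words.* Markov games, robust Markov decision processes, sensitivity analysis, nonexpansive maps, self-contracted curves.

*AMS subject classification.* Primary: 90C31, 47H09, 91A15; Secondary: 90C39, 90C40.

## 1 Introduction.

The transition probabilities of a dynamic program are usually estimated or rounded, so one needs to know how an error in them affects the solution. Müller (1997) answered this for Markov decision processes (MDPs) by means of integral probability metrics. For later bounds of this kind see Zhou, Song and Yüksel (2024) and, for games, Subramanian, Sinha and Mahajan (2021). The method charges an error to each stage. Without discounting or some mixing property, the resulting bound grows with the horizon. The perturbation analysis of Li, Wang and Yang (2021) needs no mixing, but it concerns errors that shrink as the horizon grows.

For infinite horizons and finitely many states, *relative* errors are known to behave much better. O'Cinneide (1993) showed this for stationary distributions, Solan (2003) for discounted and limit values of Markov games, and Chatterjee (2012) for parity games. Such results rest on the analysis of stationary strategies. With a deadline, good strategies depend on time, and a time-dependent chain with only three states can amplify an arbitrarily small relative error. This is familiar from finite-memory testing, see Cover (1969) and Brody and Verbin (2010).

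We show that the amplification is bounded for the *optimal* value of a stationary model with $k$ observed states, even in the presence of an adversary. The bound depends only on $k$. It has to be exponentially large, because the adversary can force the decision maker to follow a long time-dependent routine.

The proof reduces the question to the total distance travelled by value iteration. For games the dynamic programming operator is neither convex nor concave, and we use only that it is nonexpansive in the supremum norm. Bounded orbits of such maps converge to periodic orbits, and the periods are bounded in terms of the dimension. This basic result of nonlinear Perron–Frobenius theory is due to Weller (1987), Nussbaum (1990) and Sine (1990), with a counterpart for the $\ell^1$ norm by Akcoglu and Krengel (1987). Lemmens and Nussbaum (2012) give a full account. The convergence can be arbitrarily slow, and to our knowledge it was not known whether the approach to the periodic orbit has finite length. Our central result is that
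$$\sum_{j=0}^{n-1}\|T^{p(j+1)}x-T^{pj}x\|\ \le\ C\,\|T^{pn}x-x\|$$
for all sup-norm nonexpansive maps $T$ of $\mathbb R^k$, all $x$ and all $n$, where $p$ and $C$ depend only on $k$. We obtain the smallest possible $p$, but no explicit value for $C$. The proof uses the bound on periods and the theorem of Stepanov and Teplitskaya (2017) on self-contracted curves.

Section 2 describes the model. Section 3 develops the estimates for nonexpansive maps. Section 4 proves the reverse triangle inequality, the sensitivity theorem and the exponential lower bound. Section 5 treats control under ambiguous disturbances and relaxed value iteration.

## 2 The Minimax Decision Model.

Throughout, $\|\cdot\|$ is the supremum norm unless another norm is specified.

**Definition 2.1** *A minimax decision process consists of the following data.*

1. *The **state space** is $S=\{1,\dots,k\}$.*
2. *In state $s$ the decision maker chooses $a\in A(s)$, and then an opponent chooses $b\in B(s,a)$. These **action sets** are arbitrary nonempty sets.*
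3. *The next state has distribution $P(s,a,b,\cdot)$.*
4. *The **running reward** $r_P(s,a,b)$ is nonnegative and bounded.*
5. *The **terminal reward** is $V_0:S\to[0,\infty)$.*
6. *The **discount factor** is $\beta\in(0,1]$.*

A decision rule $f$ selects $f(s)\in A(s)$ for every $s$. For $v\in\mathbb R^k$ put
$$Lv(s,a):=\inf_{b\in B(s,a)}\Big\{r_P(s,a,b)+\beta\sum_{s'}P(s,a,b,s')v(s')\Big\},$$
$$U_fv(s):=Lv(s,f(s)),\qquad Uv(s):=\sup_{a\in A(s)}Lv(s,a).$$
These operators are monotone, and $\|Uv-Uv'\|\le\|v-v'\|$.

The **value function** for horizon $n$ is $V_n:=U^nV_0$. A **policy** $\pi=(f_n,\dots,f_1)$ guarantees the reward $V_{n\pi}:=U_{f_n}\cdots U_{f_1}V_0$, and $0\le V_{n\pi}\le V_n$. A rule $f$ is an **$\varepsilon$-maximizer** of $Lv$ if $U_fv\ge Uv-\varepsilon$. A superscript indicates the transition law.

We compare two models with the same states, actions, terminal reward and discount factor, and with data $(P,r_P)$ and $(Q,r_Q)$.

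**Definition 2.2** *Two nonnegative numbers $x,y$ are **$\delta$-close** if $|x-y|\le\delta\min\{x,y\}$. The two models are $\delta$-close if all corresponding transition probabilities and all corresponding running rewards are $\delta$-close. We write*
$$\bar V_n:=\max_{0\le t\le n}\max\{\|V_t^P\|,\|V_t^Q\|\}.$$

**Remarks:** 1. Closeness is preserved under nonnegative linear combinations. In particular, if $r_P$ and $r_Q$ are the expectations of one nonnegative reward that depends on the next state, closeness of the transition probabilities implies closeness of the rewards.

2. An MDP is the case in which the opponent has a single action. In a rectangular robust MDP, $b$ selects a distribution from an ambiguity set. Zero-sum Markov games with finitely many simultaneous moves are obtained by taking $a$ and $b$ to be mixed actions. By Remark 1, closeness then needs to be checked only for pure actions.

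3. Bounded rewards of either sign can be made nonnegative by adding constants. If $\bar r$ bounds the running rewards, then $\bar V_n\le\|V_0\|+\bar r\sum_{t<n}\beta^t$. If the values are probabilities, then $\bar V_n\le1$ for every $n$.

## 3 Nonexpansive Maps.

**Definition 3.1** *a) A map $T$ is **nonexpansive** if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$ in its domain.*

*b) A sequence $y_0,\dots,y_J$ in a metric space is **self-contracted** if $d(y_j,y_l)\le d(y_i,y_l)$ whenever $i\le j\le l$.*

The second notion is due to Daniilidis, Ley and Sabourau (2010). We need two published results. Part a) below follows from the bound $\max_j2^j\binom kj$ of Lemmens and Scheutzow (2005). Part b) is the theorem of Stepanov and Teplitskaya (2017), in its form for finite sequences.

**Theorem 3.2** *a) A periodic point of a sup-norm nonexpansive self-map of a subset of $\mathbb R^k$ has minimal period at most $3^k$.*

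*b) For every finite-dimensional normed space there is a constant $\Lambda$ such that all self-contracted sequences in it satisfy*
$$\sum_{j=1}^Jd(y_{j-1},y_j)\le\Lambda\operatorname{diam}\{y_0,\dots,y_J\}.$$

Let $p=p_k$ be the least common multiple of all minimal periods that occur in a). In the rest of this section $T:\mathbb R^k\to\mathbb R^k$ is nonexpansive. For an orbit $x_t=T^tx_0$ we put $F(s,t):=\|x_t-x_s\|$. We shall often use that $F(s+1,t+1)\le F(s,t)$.

The first lemma bounds a distance at one time lag by the mean of two earlier distances, one at a shorter lag and one at a longer lag.

**Lemma 3.3** *Let $h\ge1$ and $s,t\ge2kh$ be integers. There are integers $0\le i<j\le2k$ with*
$$F(s,t)\le\tfrac12F(s-ih,\,t-jh)+\tfrac12F(s-jh,\,t-ih).$$

Proof. The norm is the maximum of the $2k$ signed coordinate functionals. Hence among the $2k+1$ vectors $x_{t-lh}-x_{s-lh}$, $0\le l\le2k$, there are two, with indices $i<j$, whose norms are attained by the same functional $\varphi$. Both norms are at least $F(s,t)$. Therefore
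$$\begin{aligned}2F(s,t)&\le\varphi(x_{t-ih}-x_{s-ih})+\varphi(x_{t-jh}-x_{s-jh})\\&=\varphi(x_{t-jh}-x_{s-ih})+\varphi(x_{t-ih}-x_{s-jh}),\end{aligned}$$
and the last two terms are bounded by the corresponding norms. □

Repeating this step, with $h$ proportional to the current lag, compares the speed of an orbit with its diameter.

**Lemma 3.4** *Let $\Omega\ge\operatorname{diam}\{x_0,\dots,x_N\}$. For $0\le s\le t\le N$ and $t\ge1$,*
$$\|x_t-x_s\|\le2k\,\|x_1-x_0\|+300k^2\,\frac{t-s}{t}\,\Omega .$$

Proof. Put $K:=2k$. Let $G(z):=z-z^2/8$ on $[0,4]$ and $G(z):=2$ for $z>4$. The function $G$ is nondecreasing and $G(z)\le z$. It suffices to prove
$$F(s,t)\le K\|x_1-x_0\|+\tfrac87\,\Omega\,G\Big(64K^2\,\frac{t-s}{t}\Big).\tag{3.1}$$

We use induction on $s+t$. Write $\tau:=t-s$, $y:=\tau/t$ and $z:=64K^2y$. If $\tau\le K$, then $F(s,t)\le\tau\|x_1-x_0\|$ gives (3.1). If $z\ge1$, then $G(z)\ge7/8$, and $F(s,t)\le\Omega$ gives (3.1).

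In the remaining case put $h:=\lfloor\tau/K\rfloor\ge\tau/(2K)$. Since $y\le1/2$, we have $Kh\le\tau\le s$, so Lemma 3.3 applies. The two new pairs have smaller index sums. Their lags are $\tau(1\pm\theta)$, where
$$\theta:=(j-i)h/\tau\in[1/(2K),\,1].$$
The later index of each pair is at least $t-\tau=t(1-y)$. Thus the arguments of $G$ belonging to the two pairs are at most
$$z_\pm:=\frac{z(1\pm\theta)}{1-y}\le4 .$$
Now
$$\frac{G(z_+)+G(z_-)}2=\frac z{1-y}-\frac{z^2(1+\theta^2)}{8(1-y)^2}\le G(z)+2yz-\frac{z^2\theta^2}8\le G(z),$$
because $2yz=z^2/(32K^2)\le z^2\theta^2/8$. The induction hypothesis for the two pairs yields (3.1). □

The term $2k\|x_1-x_0\|$ is needed because of periodic orbits. The next lemma will allow us to control it after passing to $T^p$. Part a) uses the usual resolvent construction. Part b) is a polyhedral error bound in the spirit of Hoffman (1952).

**Lemma 3.5** *a) Let $R:\mathbb R^k\to\mathbb R^k$ be nonexpansive, $m\ge1$, and $\operatorname{diam}\{u,Ru,\dots,R^mu\}\le D$. There is a point $y$ with $\|y-u\|\le4D$ and $\|Ry-y\|\le5D/m$.*

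*b) For every integer $q\ge1$ there is a constant $H(k,q)\ge1$ such that for all nonexpansive $T$ and all $y$,*
$$\|T^py-y\|\le H(k,q)\,\|T^{pq}y-y\|.$$

Proof. a) Put $\lambda:=1/m$ and $u_j:=R^ju$. By the contraction principle there is a point $y$ with $y=(1-\lambda)Ry+\lambda u$. For $1\le j\le m$,
$$\|y-u_j\|\le(1-\lambda)\|y-u_{j-1}\|+\lambda D.$$
As $(1-\lambda)^m\le1/2$, we obtain
$$\|y-u\|-D\le\|y-u_m\|\le\tfrac12\|y-u\|+D.$$
Hence $\|y-u\|\le4D$. Moreover $\|Ry-y\|=\lambda\|Ry-u\|\le\lambda(\|y-u\|+D)\le5D/m$.

b) We may assume $q\ge2$. Put $m:=pq$. For tuples $\mathbf y=(y_0,\dots,y_{m-1})$ of points of $\mathbb R^k$, with indices modulo $m$, define
$$\Phi(\mathbf y):=\sum_{s,t}\big(\|y_{s+1}-y_{t+1}\|-\|y_s-y_t\|\big)_+,\qquad\Psi(\mathbf y):=\|y_p-y_0\|.$$
If $\Phi(\mathbf y)=0$, then $y_s\mapsto y_{s+1}$ is a well defined nonexpansive map with periodic point $y_0$. Its minimal period divides $p$, so $\Psi(\mathbf y)=0$.

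Both functions are positively homogeneous and piecewise linear. The space of tuples is therefore a finite union of finitely generated cones on each of which both are linear. On the finitely many generators we have $\Psi\le H'\Phi$ for some $H'=H'(k,q)$, because $\Psi$ vanishes wherever $\Phi$ does. By linearity this inequality holds everywhere.

Finally take $y_s:=T^sy$ for $0\le s<m$. A term of $\Phi$ can be positive only if $s$ or $t$ equals $m-1$, and it is then at most $\|T^my-y\|$. Thus $\Psi\le2mH'\|T^my-y\|$. □

**Lemma 3.6** *There is a constant $c_1=c_1(k)$ such that every orbit $z_j=T^{pj}z_0$ satisfies, for all $N\ge1$,*
$$\|z_{N+1}-z_N\|\le\tfrac14\|z_1-z_0\|+\frac{c_1}{N}\operatorname{diam}\{z_0,\dots,z_N\}.$$

Proof. Write $W:=T^p$ and $\sigma_j:=\|z_{j+1}-z_j\|$, and let $\Omega$ be the diameter in the statement. The letter $c$ denotes constants depending only on $k$. Put
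$$M:=144k^2,\qquad m_1:=M^k,\qquad m_2:=\Big\lceil5\max_{q\le m_1}H(k,q)\Big\rceil .$$
Since $\sigma_N\le\sigma_0\le\Omega$, we may assume $N>4m_1m_2$.

Let $a:=\lfloor N/2\rfloor$. The points $z_{a-m_1},\dots,z_a$ have indices at least $N/4$. By Lemma 3.4, applied to $W$, their diameter is at most
$$D_1:=2k\sigma_0+c\,\Omega/N.$$
So they lie in a cube of side $D_1$. Divide it into $M^k$ cubes of side $D_1/M$. Two of the $M^k+1$ points lie in the same small cube. Let $q\in\{1,\dots,m_1\}$ be the difference of their indices. Shifting both indices forward gives
$$\|z_{a+q}-z_a\|\le D_1/M.$$

Next consider the orbit $u_j:=z_{a+qj}$ of $W^q$ for $0\le j\le J:=\lfloor(N-a)/q\rfloor$. We have $J\ge2m_2$ and $J\ge N/(4m_1)$. By Lemma 3.4, applied to $W^q$, the points $u_{J-m_2},\dots,u_J$ have diameter at most
$$D_2:=2kD_1/M+c\,\Omega/N.$$

Put $u:=u_{J-m_2}$. Lemma 3.5 a) provides $y$ with $\|y-u\|\le4D_2$ and $\|W^qy-y\|\le5D_2/m_2$. Lemma 3.5 b) and the choice of $m_2$ give $\|Wy-y\|\le D_2$. Since $u$ is one of $z_0,\dots,z_N$,
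$$\sigma_N\le\|Wu-u\|\le2\|u-y\|+\|Wy-y\|\le9D_2\le\frac{36k^2}{M}\,\sigma_0+\frac{c\,\Omega}N .$$
As $36k^2/M=1/4$, the proof is complete. □

## 4 Main results.

**Theorem 4.1** *For every $k$ there is a constant $C_k\ge1$ with the following property. If $T:\mathbb R^k\to\mathbb R^k$ is nonexpansive in the supremum norm and $p=p_k$, then for all $x\in\mathbb R^k$ and $n\ge1$,*
$$\sum_{j=0}^{n-1}\|T^{p(j+1)}x-T^{pj}x\|\le C_k\,\|T^{pn}x-x\|.\tag{4.1}$$

Proof. Put $z_j:=T^{pj}x$, $\sigma_j:=\|z_{j+1}-z_j\|$ and $D:=\operatorname{diam}\{z_0,\dots,z_n\}$. The first two steps show that
$$\sum_{j<n}\sigma_j\le c_2D\tag{4.2}$$
for a constant $c_2=c_2(k)$.

*Step 1: Dyadic blocks.* Let $I:=\lfloor\log_2n\rfloor$ and define
$$\omega_i:=\operatorname{diam}\{z_j:2^i\le j\le2^{i+1}\}\quad(0\le i<I),\qquad\xi_i:=2^i\sigma_{2^i}\quad(0\le i\le I).$$
Put $\Xi:=\sum_i\xi_i$. Since $\sigma_j$ is nonincreasing, $\sum_{j<n}\sigma_j\le D+\Xi$. Lemma 3.6, applied to the orbit starting at $z_{2^i}$ with $N=2^i$, gives $\xi_{i+1}\le\xi_i/2+2c_1\omega_i$. Summing, and using $\xi_0\le D$, we get
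$$\Xi\le2D+4c_1\sum_{i<I}\omega_i.\tag{4.3}$$

*Step 2: Self-contracted subsequences.* Points taken from widely separated blocks are almost self-contracted, and one additional coordinate absorbs the defect.

Let $\Lambda$ be the constant of Theorem 3.2 b) for $\mathbb R^k\times\mathbb R$ with the norm $\|z\|+|\lambda|$. Fix an integer $r\ge2$, depending only on $k$, such that $4c_1\,2^{2-r}\Lambda\le1/2$. Let $i_0<\dots<i_J$ be the members of one residue class modulo $r$ in $\{0,\dots,I-1\}$. Empty classes are ignored.

A finite set of diameter $\omega$ contains a point at distance at least $\omega/2$ from any given point. We can therefore choose successively integers $t_j\in[2^{i_j},2^{i_j+1}]$ with
$$\|z_{t_j}-z_{t_{j-1}}\|\ge\omega_{i_j}/2,\qquad1\le j\le J.$$
Let $1\le j<l\le J$ and $h:=t_j-t_{j-1}$. Then $0<h\le2^{i_j+1}$ and $t_l\ge2^{i_{j+1}}$. Consequently
$$\begin{aligned}\|z_{t_j}-z_{t_l}\|&\le\|z_{t_{j-1}+h}-z_{t_l+h}\|+h\,\sigma_{t_l}\\&\le\|z_{t_{j-1}}-z_{t_l}\|+2^{1-r}\xi_{i_{j+1}}.\end{aligned}\tag{4.4}$$

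Set $\lambda_0:=0$ and $\lambda_j:=\lambda_{j-1}+2^{1-r}\xi_{i_{j+1}}$ for $1\le j<J$. If $J\ge1$, set $\lambda_J:=\lambda_{J-1}$. By (4.4), the sequence $(z_{t_j},\lambda_j)$, $0\le j\le J$, is self-contracted. Theorem 3.2 b) yields
$$\frac12\sum_{j=1}^J\omega_{i_j}\le\Lambda\Big(D+2^{1-r}\sum_{j=0}^J\xi_{i_j}\Big).$$
We use $\omega_{i_0}\le D$ and sum over the residue classes:
$$\sum_{i<I}\omega_i\le r(1+2\Lambda)D+2^{2-r}\Lambda\,\Xi.$$
Insert this into (4.3). By the choice of $r$, the coefficient of $\Xi$ on the right is at most $1/2$. This proves (4.2).

*Step 3: From the diameter to the end points.* Put $d:=\|z_n-z_0\|$ and $m:=\lceil c_2\rceil+1$. Nonexpansiveness gives $\|z_{j+in}-z_j\|\le id$ for all $i,j\ge0$. Hence the piece $z_{in},\dots,z_{(i+1)n}$ has diameter, and so length, at least $D-2id$. The whole piece $z_0,\dots,z_{mn}$ has diameter at most $D+2md$. Applying (4.2) to it, we obtain
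$$mD-m^2d\le c_2(D+2md).$$
Thus $D\le(m^2+2c_2m)d$, and (4.1) follows from (4.2). □

**Remarks:** 1. No smaller lag is possible. If (4.1) holds with some lag $p$ and $x$ has period $n$, the right side vanishes, so $T^px=x$.

2. A nonexpansive map defined on a subset of $\mathbb R^k$ extends to $\mathbb R^k$, one coordinate at a time. A polyhedral norm $\max_{i\le k}|\varphi_i(\cdot)|$, with linear forms $\varphi_i$, embeds isometrically into the supremum norm of $\mathbb R^k$. Hence (4.1) holds for nonexpansive self-maps of arbitrary subsets of such a space. In the Euclidean plane it fails for every lag, as rotations show.

3. Every bounded orbit of $T^p$ has finite length, and its $n$-th step is at most $C_k/n$ times its diameter. There is no uniform rate for the distance to the limit, as the maps $x\mapsto(1-\varepsilon)x$ show.

4. Let $x(\cdot)$ be a continuous orbit of a semigroup $(T_t)_{t\ge0}$ of sup-norm nonexpansive maps of $\mathbb R^k$. Since $T_h=(T_{h/p})^p$, its length on $[0,t]$ is at most $C_k\|x(t)-x(0)\|$.

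We now turn to the dependence of the solution on the transition probabilities.

**Theorem 4.2** *Consider two $\delta$-close minimax decision processes with $k$ states, and put $\Gamma:=8kp_k(1+C_k)$. The following holds for every horizon $n$.*

*a) $\|V_n^P-V_n^Q\|\le\Gamma\delta\bar V_n$.*

*b) Let $f_t$ be an $\varepsilon_t$-maximizer of $L^PV^P_{t-1}$ for $1\le t\le n$. Put $\pi:=(f_n,\dots,f_1)$ and $\varepsilon:=\sum_t\varepsilon_t$. Then*
$$V^Q_{n\pi}\ge V_n^Q-2\Gamma\delta\bar V_n-2\varepsilon.$$

*c) If $V_0=0$, then a) and b) hold with $\Gamma=16k$.*

Proof. For $\pi$ as in b) and every $s\in S$ we show
$$V^Q_{n\pi}(s)\ge V^P_n(s)-\Gamma\delta\bar V_n-2\varepsilon.\tag{4.5}$$
Since $V_n^Q\ge V^Q_{n\pi}$ and $\varepsilon$ can be taken arbitrarily small, (4.5) and its counterpart with $P$ and $Q$ interchanged give a). Then (4.5) and a) give b).

Put $\gamma:=\Gamma/8$. We may assume $\gamma\delta\le1/2$, since otherwise the right side of (4.5) is nonpositive.

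Fix $\eta>0$ and put $B:=\bar V_n+\eta$. Against $\pi$ in the $Q$-model, let the opponent attain each infimum in the recursion for $V^Q_{n\pi}$ up to $\eta/n$. Let $X_0=s,X_1,\dots,X_n$ be the resulting Markov chain, killed with probability $1-\beta$ at each step. Write $\rho_t$ for its running reward $r_Q$ at time $t$, and put
$$v_t:=V^P_{n-t},\qquad Y_t:=v_t(X_t)\in[0,B].$$
After killing, $\rho_t$ and $Y_t$ are zero. The expected total reward satisfies
$$J:=E\sum_{t<n}\rho_t+EY_n\le V^Q_{n\pi}(s)+\eta\le B.$$
Define
$$d_t:=E[Y_{t+1}-Y_t\mid X_t],\qquad w_t:=E\big[|Y_{t+1}-Y_t|\ \big|\ X_t\big],\qquad\Theta:=E\sum_{t<n}w_t.$$

Before killing, with the current state and actions suppressed in the notation, the choice of $f_{n-t}$ gives
$$r_P+\beta Pv_{t+1}\ge Y_t-\varepsilon_{n-t}.$$
Also $r_P\le(1+\delta)\rho_t$. Since $P$ and $Q$ both have total mass one,
$$\beta\,|(Q-P)v_{t+1}|\le\delta\beta\sum_{s'}Q(s')\,|v_{t+1}(s')-Y_t|\le\delta w_t.$$
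Together these imply
$$d_t\ge-(1+\delta)\rho_t-\delta w_t-\varepsilon_{n-t},$$
which also holds after killing. Summation gives
$$J-V_n^P(s)=E\sum_{t<n}(\rho_t+d_t)\ge-\delta B-\delta\Theta-\varepsilon.\tag{4.6}$$
From $|d_t|=d_t+2(-d_t)_+$ and $\delta\le1$ we obtain in the same way
$$\Delta:=E\sum_{t<n}|d_t|\le5B+2\delta\Theta+2\varepsilon.\tag{4.7}$$

It remains to bound $\Theta$. We use a discrete form of Tanaka's formula with a moving level. Fix a state $i$ and an integer $0\le e<\min\{p,n\}$. For $t\ge e$ let $m_t:=v_{t'}(i)$, where $t'$ is the largest integer with $t'\le t$ and $t'\equiv e\pmod p$. For $t<e$ let $m_t:=v_e(i)$.

The successive values of $m_t$ are, in reverse order, the $i$-th coordinates of a piece of an orbit of the $p$-th power of $U^P$. This piece lies in $[0,B]^k$. Theorem 4.1 therefore gives
$$\sum_{t=1}^{n-1}|m_t-m_{t-1}|\le C_kB.\tag{4.8}$$

With $\operatorname{sgn}0:=0$, the expression
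$$|Y_{t+1}-m_t|-|Y_t-m_t|-\operatorname{sgn}(Y_t-m_t)\,(Y_{t+1}-Y_t)$$
is nonnegative by convexity. If $X_t=i$ and $t\equiv e$, then $Y_t=m_t$ and the expression equals $|Y_{t+1}-Y_t|$. Summing over $t$ and using (4.8), we find
$$E\sum_{t<n,\ t\equiv e}1_{\{X_t=i\}}\,|Y_{t+1}-Y_t|\le B+C_kB+\Delta.$$

Now sum over $i$ and $e$. Since $kp\le\gamma/2$, inequality (4.7) yields
$$\Theta\le\gamma B+\frac\gamma2\,(5B+2\delta\Theta+2\varepsilon).$$
As $\gamma\delta\le1/2$, this gives $\Theta\le7\gamma B+2\gamma\varepsilon$. By (4.6),
$$J\ge V^P_n(s)-8\gamma\delta B-2\varepsilon.$$
Letting $\eta\to0$ proves (4.5).

If $V_0=0$, the values of both models are nondecreasing in the horizon. Then (4.8) holds with $p$ and $C_k$ both replaced by $1$. The same proof works with $\gamma=2k$, which gives c). □

**Remark:** The order $k$ in c) is correct. Consider the random walk on $\{0,\dots,2m\}$ started at $m$, with absorbing ends and a unit reward for entering $2m$. Change the probability of an upward step from $1/2$ to $(1+\epsilon)/2$. The models are $\epsilon/(1-\epsilon)$-close, and as $n\to\infty$ their values differ by $m\epsilon/2+o(\epsilon)$.

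With a terminal reward the constant can be far larger. The next proof combines the run test of finite-memory statistics with a known periodic orbit on an antichain of subsets, for which see Lemmens and Nussbaum (2012).

**Theorem 4.3** *Let $k\ge7$, $m:=k-3$ and $M:=\binom m{\lfloor m/2\rfloor}$. There are two $\delta$-close models with $k$ states, finite action sets, $\beta=1$ and $\delta=1/(M-2)$, and a horizon $n$, such that $\bar V_n=1$ and*
$$\|V_n^P-V_n^Q\|\ge1/9.$$
*Hence every constant that is valid in Theorem 4.2 a) is at least $(M-2)/9$, which is of order $2^k/\sqrt k$.*

Proof. The running rewards are zero. There are $m$ *clock states* and three further states, called *idle*, *run* and *won*. Let $E_j$, $j\in\mathbb Z/M\mathbb Z$, enumerate the sets of $\lfloor m/2\rfloor$ clock states. The terminal reward is $1$ on $E_0$ and at *won*, and $0$ elsewhere.

In clock state $i$, the decision maker names an index $j$ with $i\in E_{j+1}$, and the opponent chooses the next state in $E_j$. Since $E_j\subset E_t$ only if $j\equiv t$, induction shows that $V_t=1_{E_t}$ on the clock states.

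The state *won* is absorbing. For the other two states we define two moves.

- *Continue:* the state *run* is kept with probability $q$ and otherwise becomes *idle*. The state *idle* is kept.
- *Check:* the state *run* becomes *won*, and *idle* becomes *run*.

In *idle* and *run* the decision maker names an arbitrary index $j$. The opponent either moves to a state in $E_j$ or accepts. Acceptance triggers *check* if $j\equiv0$ and *continue* otherwise.

Suppose $t+1$ stages remain. Naming $j\not\equiv t$ yields $0$, because the opponent can move to $E_j\setminus E_t$. If $j\equiv t$, every state of $E_j$ has value $1$, so acceptance is optimal for the opponent. For $n=MN$, the value at *run* is thus the probability of winning within $N$ rounds, each consisting of $M-1$ moves *continue* and one move *check*:
$$V_n(\textit{run})=1-(1-q^{M-1})^N.$$

Take $N:=2^{M-1}$. Let $q=1/2$ in the $P$-model and $q=\frac12\big(1+\frac1{M-1}\big)$ in the $Q$-model. These models are $1/(M-2)$-close. We have $V_n^P(\textit{run})\le3/4$ and $V_n^Q(\textit{run})\ge1-e^{-2}$. The difference exceeds $1/9$. □

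**Remarks:** 1. Remove the clock and prescribe the sequence of moves. Then $M$ can be arbitrarily large with only three states. So no horizon-free bound holds for time-dependent transition laws, or for the value of an arbitrary fixed policy.

2. The state must be observed, as the following variant of an example of Gimbert and Oualhadj (2010) shows. A fair coin selects one of two copies of the three-state system, with parameters $q$ and $1/2$. A controller who observes nothing chooses the moves. The reward is $1$ for ending in *won* in the first copy, or outside *won* in the second. For $q=1/2$ the value is $1/2$ at every horizon. For any $q>1/2$, play $\lceil(2/q)^{l/2}\rceil$ rounds with $l$ moves *continue* in each. The expected reward tends to $1$ as $l\to\infty$.

3. We have not determined the growth of the best constant in Theorem 4.2 a). It is finite for every $k$ and at least of order $2^k/\sqrt k$.

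## 5 Applications.

### A. Control under Ambiguous Disturbances.

Consider a system $s'=g(s,a,w)$ with $k$ states and a disturbance $w$ in a finite set. Let the running reward satisfy $0\le\tilde r(s,a,w)\le\bar r$, and let $V_0\ge0$. In each period, after seeing the state and the action, nature chooses the distribution of $w$ from a nonempty set $\mathcal P$. Write $V_n^{\mathcal P}$ for the value of this robust problem.

**Theorem 5.1** *Suppose that every distribution in $\mathcal P$ is entrywise $\delta$-close to one in $\mathcal Q$, and conversely. Then for all $n$,*
$$\|V_n^{\mathcal P}-V_n^{\mathcal Q}\|\le\Gamma\delta\Big(\|V_0\|+\bar r\sum_{t<n}\beta^t\Big),$$
*with $\Gamma$ as in Theorem 4.2. If $V_0=0$, one can take $\Gamma=16k$.*

Proof. Let the opponent's actions be the entrywise $\delta$-close pairs $(\mu,\nu)\in\mathcal P\times\mathcal Q$. The first model draws $w$ from $\mu$, and the second draws it from $\nu$. By assumption the two models have the values $V_n^{\mathcal P}$ and $V_n^{\mathcal Q}$. They are $\delta$-close by Remark 1 of Section 2. Now apply Theorem 4.2. □

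In particular, the largest probability that can be guaranteed for being in a target set at a prescribed date changes by at most $\Gamma\delta$, however distant that date is.

Another instance is inventory control with setup costs, lost sales, $k$ stock levels and bounded integer demand. If the cost of one period lies in $[0,\bar c]$, the undiscounted minimax cost changes by at most $16k\delta\bar c\,n$. The corresponding bound of Müller (1997) is quadratic in $n$. It concerns a different setting, with real stock levels, backlogging and the Kantorovich metric, so neither result contains the other.

### B. Relaxed Value Iteration.

The Krasnoselskii iteration of a nonexpansive map $R$ is
$$x_{j+1}=\tfrac12(x_j+Rx_j).$$
If $R$ has a fixed point, the residual $\|Rx_n-x_n\|$ is $O(n^{-1/2})$ in every normed space, see Baillon and Bruck (1996) and Cominetti, Soto and Vaisman (2014). As a bound uniform in $R$, this order is already sharp in the Euclidean plane, where one takes the rotation by the angle $n^{-1/2}$. In a fixed polyhedral norm the rate is better.

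**Theorem 5.2** *Let $R$ be a nonexpansive self-map of a convex subset of a space with norm $\max_{i\le k}|\varphi_i(\cdot)|$, where the $\varphi_i$ are linear forms. Suppose $Rx^*=x^*$. There is a constant $C_k'$, depending only on $k$, such that*
$$\sum_{j=0}^\infty\|Rx_j-x_j\|\le C'_k\,\|x_0-x^*\|.$$
*Consequently $\|Rx_n-x_n\|\le C_k'\|x_0-x^*\|/(n+1)$, and $n\|Rx_n-x_n\|\to0$.*

Proof. The map $T:=(\mathrm{id}+R)/2$ is nonexpansive. We first compare one step with $p$ steps, by an argument of the kind used by Goebel and Kirk (1983). Put $d_j:=x_{j+1}-x_j$, $\rho:=\|d_0\|$ and $\eta:=\|x_p-x_0\|$. Then $\|d_p\|\ge\rho-2\eta$. Choose a linear form $\varphi$ of norm at most one with $\varphi(d_p)=\|d_p\|$.

We have $2d_{j+1}=d_j+(Rx_{j+1}-Rx_j)$, and the last term has norm at most $\rho$. Hence
$$\rho-\varphi(d_j)\le2\big(\rho-\varphi(d_{j+1})\big).$$
It follows that $\varphi(d_j)\ge\rho-2^{p+1}\eta$ for $j<p$. Summation gives $\eta\ge p(\rho-2^{p+1}\eta)$, so $\rho\le(1+2^{p+1})\eta$.

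This estimate applies from every starting point. Since $\|d_j\|$ is nonincreasing, Theorem 4.1 and Remark 2 after it give
$$\sum_{j\ge0}\|d_j\|\le p(1+2^{p+1})\sum_{i\ge0}\|x_{p(i+1)}-x_{pi}\|\le2p(1+2^{p+1})C_k\,\|x_0-x^*\|.$$
Here we used $\|x_j-x_0\|\le2\|x_0-x^*\|$. Finally, $\|Rx_j-x_j\|=2\|d_j\|$ is nonincreasing and summable, which yields the last two assertions. □

**Remark:** Consider a minimax decision process with $\beta=1$ whose average reward equation $Uh=h+g\mathbf 1$ has a solution with $g\in\mathbb R$. The relaxed iterates $v_{j+1}=(v_j+Uv_j)/2$ differ only by constants from the Krasnoselskii iterates of $R:=U-g\mathbf 1$. Hence
$$\|Uv_n-v_n-g\mathbf 1\|\le\frac{C'_k\,\|v_0-h\|}{n+1}.$$
For MDPs, Lee and Ryu (2025) give dimension-free rates of order $n^{-1/2}$ for this iteration and of order $1/n$ for an anchored variant. For a fixed number of states, the rate $1/n$ therefore needs no anchoring, and it extends to games and robust models with arbitrary action sets.
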